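# Worst-Case Limits of Range Swap Scheduling for the Optimization of MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract** Range swap algorithms reduce the energy of a Markov Random Field (MRF) by solving minimum cut problems on subsets of the labels. Liu et al. accelerate them by keeping only enough subsets to cover all pairs of labels, and ask whether better subsets or a better choice of moves would gain more. We give three worst-case answers for a fixed semimetric prior. 1) For eventually linear priors on $n$ labels, the shortest cycle has $\Theta(1)$, $\Theta(n)$ or $\Theta(n^2)$ moves, according to an explicit criterion. On one prior of Liu et al., their rule uses $\Theta(n^2)$ moves where $O(1)$ suffice. 2) Unless one move contains all the labels, there are instances with $N$ vertices and a starting labeling from which every rule for choosing range swaps needs $2^{\Omega(N)}$ moves. These instances have maximum degree three, unit edge weights and $O(N)$-bit data terms. 3) With arbitrary nonnegative edge weights, finding a local minimum by any method is PLS-complete, unless the prior is submodular in some order of the labels. In that case one cut finds the global minimum. The hardness covers $\alpha\beta$-swap and $\alpha$-expansion for the Potts model with three labels.

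**Keywords** Markov random field · Range move algorithms · Lower bounds · Local search · PLS-completeness

## 1 Introduction

Many labeling problems in vision are solved by minimizing the energy of an MRF. Exact minimization is usually NP-hard, so a common approach is to apply graph cut moves until none of them helps. The $\alpha\beta$-swap algorithm (Boykov et al. 2001) works with two labels at a time. The range swap algorithm (Veksler 2012) works with an interval of labels and often finds better solutions, at a higher cost.

The generalized range swap algorithm (GRSA) of Liu et al. (2017) lowers this cost. It lists label sets on which the prior is submodular, and greedily selects enough of them to cover every pair of labels. In their experiments each cycle becomes cheaper, while the number of cycles hardly changes. They propose two further improvements: finding more submodular sets, and choosing the move that decreases the energy most.

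This leads to three questions. (i) How short can a cycle be if all submodular sets are available? (ii) Can some choice of moves guarantee few cycles? (iii) If not, can a different algorithm reach a local minimum quickly?

We make one contribution on each question:

- We determine the order of the shortest cycle for every prior that is an eventually linear function of the label difference. For the piecewise linear restoration prior of Liu et al., the number of moves drops from $\Theta(n^2)$ to at most 4005.
- For every semimetric prior and every schedule that omits the full label set, we construct instances on which all selection rules need exponentially many moves. For truncated convex priors, GRSA can need exponentially many cycles where Veksler's algorithm is optimal after one.
- We prove a dichotomy over all semimetric priors with weighted edges. Either one minimum cut gives the global minimum, or finding a local minimum is PLS-complete.

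To our knowledge, no superpolynomial lower bound or PLS-hardness result was known for these moves. The hard instances are not grids, and they use numbers of high precision.

Sec. 2 gives the background. Secs. 3–5 answer the three questions, Sec. 6 describes the parts from which the instances are built, and Sec. 7 concludes. The proofs are in the appendices.

## 2 Background and related work

### 2.1 Preliminaries

Let $\mathcal L$ be a finite label set. A *prior* is a rational semimetric $\theta$ on $\mathcal L$: it is symmetric, zero on equal labels and positive otherwise. On a graph $(\mathcal P,\mathcal E)$ with $N$ vertices, a labeling $f$ has energy

$$E(f)=\sum_{p\in\mathcal P}\theta_p(f_p)+\sum_{(p,q)\in\mathcal E}w_{pq}\,\theta(f_p,f_q). \tag{1}$$

The data terms $\theta_p$ and the weights $w_{pq}\ge0$ are rational.

A *type* is an ordered pair $\tau=(\tau_0,\tau_1)$ of distinct labels, and $\bar\tau=(\tau_1,\tau_0)$ is its reverse. The interaction of two types is

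$$J(\tau,\sigma)=\theta(\tau_0,\sigma_1)+\theta(\tau_1,\sigma_0)-\theta(\tau_0,\sigma_0)-\theta(\tau_1,\sigma_1). \tag{2}$$

It is symmetric, changes sign when one type is reversed, and satisfies $J(\tau,\tau)>0$.

**Definition 1** *An ordered label set $l_1,\dots,l_m$ is submodular if $J((l_i,l_{i+1}),(l_j,l_{j+1}))\ge0$ for all $i,j<m$. The prior is permuted submodular if $\mathcal L$ is submodular in some order.*

Summing these inequalities shows that $J(\tau,\sigma)\ge0$ for any two increasing types in a submodular set.

A *range swap* on $B\subseteq\mathcal L$ optimally relabels, within $B$, all vertices whose current label is in $B$. It is accepted if it strictly lowers $E$. A *schedule* $\mathcal F$ is a family of label sets that covers every pair of labels, and a *cycle* tries each member once. A labeling is an *$\mathcal F$-local minimum* if no range swap on a member of $\mathcal F$ improves it.

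### 2.2 Graph cut moves

*Exact optimization.* A range swap on a submodular set reduces to one minimum cut (Ishikawa 2003; Schlesinger and Flach 2006). Hence one cut minimizes (1) for a permuted submodular prior (Schlesinger 2007). Kolmogorov and Živný (2013) classify the complexity of global minimization when all data terms are allowed. Their NP-hardness results do not concern local minima.

*Convergence.* Boykov et al. (2001) bound the number of cycles when the energy terms are constants independent of the image size. Polynomially many range expansions suffice to approach their approximation guarantees (Gupta and Tardos 2000; Kumar et al. 2011), and approximate local minima are tractable in general (Orlin et al. 2004). We study the exact stopping rule used by GRSA.

*Better moves.* Batra and Kohli (2011) select expansion moves adaptively. Hartley and Ajanthan (2018) let more vertices and labels take part in a move. Their moves are not range swaps in the above sense, and Theorem 2 does not cover them.

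### 2.3 Complexity of local search

The class PLS consists of local search problems whose individual steps take polynomial time. In the problem FLIP, a circuit computes a nonnegative integer $\varphi(x)$ from $x\in\{0,1\}^k$. The task is to find an $x$ at which no single bit flip lowers $\varphi$. FLIP is PLS-complete (Johnson et al. 1988).

Much is known about changes of single variables. Local Max-Cut is PLS-complete (Schäffer and Yannakakis 1991), and Boolean constraint problems obey a dichotomy (Chapdelaine and Creignou 2005). Exponentially long runs occur in threshold networks (Goles and Olivos 1981) and in Max-Cut of degree four (Monien and Tscheuschner 2010). These results do not apply directly here, because one swap solves every two-label instance of (1).

We borrow two ideas from earlier reductions. One is to let two copies of a circuit take turns (Krentel 1990; Schäffer and Yannakakis 1991). The other is to encode each wire by two rails (Goldschlager 1977).

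## 3 The length of a cycle

In this section $\mathcal L=\{0,\dots,n-1\}$ has its natural order, and $\theta(\alpha,\beta)=g(|\alpha-\beta|)$ for a fixed function $g$. Let $s(n)$ be the least size of a schedule of submodular sets.

**Theorem 1** *Suppose that $g(x)=\lambda x+\mu$ for all $x\ge a$, where $a$ is a positive integer.*

1. *If $\mu>0$, then $s(n)=\Theta(n^2)$.*
2. *If $\lambda x+\mu\le g(x)\le\lambda x$ for all $x\ge1$, then $s(n)\le a(2a-1)$.*
3. *In all other cases, $s(n)=\Theta(n)$.*

*(Proof in Appendix A.)*

*Truncated convex priors.* These fall under the first case. Thus no better test for submodularity can shorten their cycles by more than a factor depending on $g$.

*The restoration prior.* Liu et al. also use $g(x)=25x$ for $x\le15$, $g(x)=375$ for $15<x<45$, and $g(x)=25(x-35)$ for $x\ge45$. This falls under the second case with $a=45$.

**Proposition 1** *For the restoration prior, $s(n)\le4005$ for every $n$, whereas a cycle of GRSA has $\Theta(n^2)$ moves (Proof in Appendix A).*

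These statements count moves, which is the objective of the set cover formulation. Larger moves need larger graphs, so we do not claim the same gain in running time.

## 4 The number of cycles

From now on $\mathcal L$ and $\theta$ are fixed, and implicit constants may depend on them. The next theorem even allows non-submodular sets, with their range swaps solved by an oracle.

**Theorem 2** *Let $\theta$ be any prior and $\mathcal F$ any schedule. Let $A\subseteq\mathcal L$ be contained in no member of $\mathcal F$. For every $k\ge3$ there are an energy (1) and an initial labeling with the following properties.*

1. *The graph has $O(k)$ vertices and maximum degree three. All weights are 1, and the data terms have $O(k)$ bits.*
2. *Every sequence of range swaps from $\mathcal F$ that reaches an $\mathcal F$-local minimum contains at least $2^k-4$ accepted moves.*
3. *From any labeling whose energy is at most the initial energy, one range swap on any superset of $A$ gives a global minimum.*

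*(Proof in Appendix C.)*

There are only $|\mathcal L|^N$ labelings, so the bound $2^{\Omega(N)}$ is optimal up to the constant in the exponent.

If $\mathcal L$ is not submodular, we may take $A=\mathcal L$ and let $\mathcal F$ contain all submodular sets. The worst case therefore stays exponential even if both improvements proposed by Liu et al. are carried out perfectly.

The theorem also shows what dropping moves can cost. For a convex prior truncated at label difference $T$, Veksler's algorithm uses all intervals $\{\alpha,\dots,\alpha+T\}$. The schedule given by Liu et al. keeps $\{0,\dots,T\},\{T,\dots,2T\},\dots$ and adds the uncovered pairs. Taking $A=\{T-1,T,T+1\}$ gives the following.

**Corollary 1** *For a truncated convex prior with $T\ge2$ and at least $T+2$ labels, there are instances as in Theorem 2 on which this schedule needs $2^{\Omega(N)}$ cycles. From the same initial labeling, Veksler's algorithm reaches a global minimum in its first cycle.*

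*The role of unit weights.* With unit weights and bounded degree, descent by single-vertex changes always stops after $O(N)$ steps. Indeed, the improving changes at $p$ depend only on comparisons of the differences $\theta_p(\alpha)-\theta_p(\beta)$ with finitely many fixed rationals. We can thus replace each $\theta_p$ by a member of a fixed finite list of rational vectors. The energy then has range $O(N)$, and each step gains at least a constant. The long runs in Theorem 2 are therefore an effect of moving many vertices at once.

## 5 The hardness of local minima

Theorem 2 concerns algorithms that proceed by range swaps. The next result concerns every algorithm that returns a local minimum.

**Theorem 3** *Fix a prior $\theta$ and a schedule $\mathcal F$ of submodular sets. Let the graph, the weights and the data terms be the input, with numbers in binary.*

1. *If $\theta$ is permuted submodular, an $\mathcal F$-local minimum can be found in polynomial time.*
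2. *Otherwise, finding one is PLS-complete, even on graphs of maximum degree three.*

*If $\theta$ is a metric, the same dichotomy holds for local minima of $\alpha$-expansion (Proof in Appendix D).*

Three labels in submodular order satisfy $\theta(\alpha,\gamma)\ge\theta(\alpha,\beta)+\theta(\beta,\gamma)$. The hard case therefore applies whenever three labels satisfy all their triangle inequalities strictly. Examples are any three labels of the Potts model, the labels $0,1,T+1$ of a truncated linear or quadratic prior, and the labels $0,15,30$ of the restoration prior.

The generalized range expansion algorithm (GREA) of Liu et al. minimizes an overestimate of $E$ in each move. The hardness carries over to it.

**Corollary 2** *Let $\theta$ be truncated convex. Suppose that the cycle of GREA contains three disjoint sets whose least labels are pairwise at the truncation cost. Then, with inputs as in Theorem 3, finding a labeling at which GREA stops is PLS-hard (Proof in Appendix E).*

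## 6 Instance construction

### 6.1 Bits from labels

Let $\Gamma$ be the graph on types in which $\tau$ and $\sigma$ are adjacent when $J(\tau,\sigma)>0$. Every type has a loop, and reversing all types is an automorphism.

**Lemma 1** *(a) If $\tau$ and $\sigma$ use only labels of a set $A$, then $\Gamma$ has a walk from $\tau$ to $\sigma$ or to $\bar\sigma$ that uses only labels of $A$. (b) If $\theta$ is not permuted submodular, then $\Gamma$ has a walk from some type to its reverse (Proof in Appendix B).*

A vertex of type $\tau$ stores a bit $x$ by taking the label $\tau_x$. Its other labels are *forbidden*. The same vertex, read with type $\bar\tau$, stores $1-x$. We call $x$ and $1-x$ its *literals*, of types $\tau$ and $\bar\tau$.

**Lemma 2** *Let $\Phi$ be a linear function of such bits plus terms $-cxy$, where $c>0$ and $x,y$ are literals of different vertices with adjacent types $\tau,\sigma$. Then some energy (1) equals $\Phi$, up to a constant, on labelings without forbidden labels. Each term contributes $c/J(\tau,\sigma)$ to the weight of its edge.*

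*Proof* By (2), $\theta(\tau_x,\sigma_y)$ equals $-J(\tau,\sigma)xy$ plus an affine function of $x$ and $y$. The data terms can supply any linear correction. ∎

We give each forbidden label a data cost that dominates all other terms together. Replacing a forbidden label by an allowed one then lowers $E$. Moreover, any labeling with a forbidden label is worse than every labeling without one.

Lemma 2 supplies two penalties between literals of adjacent types: $x(1-y)$ for the constraint $x\le y$, and $|x-y|=x+y-2xy$ for the constraint $x=y$.

### 6.2 Machines

Consider a circuit with $k$ inputs and $m$ two-input gates, listed in topological order. It computes a successor $S(x)\in\{0,1\}^k$ and the $D$ binary digits of a value $\varphi(x)$. Its *machine* has the following bits and constraints:

- There is a *switch* $d$.
- Each wire $z$ has two *rails* $z^0,z^1\le d$.
- If gate $j$ computes $z=G(u,v)$, then for all $b,c\in\{0,1\}$ there is a bit $e_j^{bc}$ with $e_j^{bc}\le u^b$, $e_j^{bc}\le v^c$ and $e_j^{bc}\le z^{G(b,c)}$.

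Put $P_0=\sum_z(d-z^0-z^1)$, summed over the input wires. For gate $j$ with output wire $z$, put

$$P_j=d+z^0+z^1-2\sum_{b,c}e_j^{bc}.$$

Let $K=2^D+1$, and let $y_i$ be the wire carrying digit $i$ of $\varphi$. The cost of the machine is the linear function

$$\ell=K\sum_{j=0}^m10^{m-j}P_j+\sum_{i=0}^{D-1}2^i\,y_i^1. \tag{3}$$

If $d=0$, all bits must be zero and $\ell=0$; the machine is *off*. The machine *runs on $x$* if $d=1$ and the rails and the bits $e_j^{bc}$ equal 1 exactly for the values that occur on input $x$.

**Lemma 3** *Fix $x$. Consider the feasible assignments with $d=1$ in which, for every $i$, rail $1-x_i$ of input $i$ is zero. The run on $x$ costs $\varphi(x)$, and every other such assignment costs at least $K\ge\max\varphi+2$ (Proof in Appendix B).*

Thus one exact move can evaluate a circuit and collect its value. Both hardness proofs let a move choose the cheaper of two machines.

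## 7 Conclusions and discussions

Better label sets can shorten a cycle of GRSA from quadratic to constant length, and Theorem 1 says for which eventually linear priors a constant length is possible. No choice of proper label subsets or of moves makes the number of cycles polynomial in the worst case. Outside the permuted submodular case, no algorithm finds local minima of weighted instances in polynomial time, unless all of PLS can be solved in polynomial time.

These results agree with the fast convergence observed in practice. If the energy is an integer of polynomial size, the number of accepted moves is polynomial, so high precision is necessary in Theorems 2 and 3. We leave open whether these two theorems hold on planar grids, and whether Theorem 3 holds with unit weights.

## A Proofs of Theorem 1 and Proposition 1

### A.1 Proof of Theorem 1

Consider two increasing types of lengths $x$ and $y$. If one ends where the other begins and $y\ge a$, their interaction is

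$$g(x+y)-g(x)-g(y)=\lambda x-g(x). \tag{4}$$

If they are separated by a distance $z>0$, with $x+z\ge a$ and $y+z\ge a$, their interaction is

$$g(x+z+y)+g(z)-g(x+z)-g(z+y)=g(z)-\lambda z-\mu. \tag{5}$$

*Case 1.* Any $2a+1$ labels include three whose two gaps are at least $a$. For these, (4) equals $-\mu<0$. So a submodular set has at most $2a$ labels, and $s(n)=\Omega(n^2)$. The family of all pairs gives the upper bound.

*Case 2.* Take all unions of two distinct residue classes modulo $2a$. These $a(2a-1)$ sets cover every pair. In each set, two consecutive gaps sum to $2a$. Hence (4) applies to consecutive gaps and (5) to all other pairs of distinct gaps. Both expressions are nonnegative by assumption.

*Case 3.* Here $\mu\le0$, so by (4) and (5) a set is submodular if all its gaps are at least $a$. For each label $\alpha$ and each $j\in\{a,\dots,2a-1\}$, take the labels among $\alpha,\alpha+j,\alpha+j+a,\alpha+j+2a,\dots$. Adding the pairs at distance less than $a$ gives a schedule of size at most $2an$.

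For the lower bound, some $d\ge1$ has $g(d)>\lambda d$ or $g(d)<\lambda d+\mu$. Suppose a submodular set contains $\alpha$ and $\alpha+d$. By (4) or (5), it cannot contain both a label at most $\alpha-a$ and a label at least $\alpha+d+a$. So $\alpha$ is within $a-1$ of its least label, or $\alpha+d$ is within $a-1$ of its greatest. The set thus covers at most $2a$ of the $n-d$ pairs at distance $d$. ∎

### A.2 Proof of Proposition 1

The bound $45\cdot89=4005$ is Case 2 above.

GRSA repeatedly picks a largest available set that repeats no covered pair. Besides single pairs, a set is available if all its label differences lie in one interval $[b,c]$ on which $g$ is convex and $b(g(b+1)-g(b))\ge g(b)$. For the restoration prior, the maximal such intervals are $[0,15]$ and $[45,n-1]$. For large $n$, the first set picked therefore has $m=\lceil n/45\rceil$ labels.

We apply the counting argument of Stanton and Kalbfleisch (1970). Suppose $r$ later sets meet the first one. The $i$-th has one label in the first set and $k_i$ labels outside it. Every pair is covered exactly once, so

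$$\sum_i k_i=m(n-m),\qquad\sum_i k_i(k_i-1)\le(n-m)(n-m-1).$$

Hence $\sum_i k_i^2\le(n-m)(n-1)$. By Cauchy–Schwarz, $r\ge m^2(n-m)/(n-1)=\Omega(n^2)$. A cycle has at most $\binom n2$ moves. ∎

## B Proofs of Lemmas 1 and 3

### B.1 Proof of Lemma 1

For distinct labels $\alpha,\beta,\gamma$, put

$$\Delta_\beta=J((\alpha,\beta),(\beta,\gamma))=\theta(\alpha,\gamma)-\theta(\alpha,\beta)-\theta(\beta,\gamma),$$

and define $\Delta_\alpha,\Delta_\gamma$ in the same way. Then $\Delta_\alpha+\Delta_\beta=-2\theta(\alpha,\beta)<0$, and likewise for the other two sums. So at least two of the three numbers are negative.

(a) Two nonzero interactions connect the three pairs of a triple, up to reversal. Any two pairs in $A$ are linked through at most two triples in $A$. Since reversal is an automorphism of $\Gamma$, the walks can be joined.

(b) Suppose that no type is connected to its reverse, and let $C$ be a component of $\Gamma$. By (a), $C$ contains exactly one orientation of each pair, so it is a tournament on $\mathcal L$. For $\tau,\sigma\in C$ we have $J(\tau,\sigma)\ge0$, since otherwise $\tau$ would be adjacent to $\bar\sigma$.

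A directed triangle in $C$ would make all three numbers $\Delta$ nonnegative, which is impossible. Hence $C$ is a linear order, and $\mathcal L$ is submodular in this order. ∎

### B.2 Proof of Lemma 3

In the run on $x$ all $P_j$ vanish, so its cost is $\varphi(x)$. Take another assignment, and let $j$ be the first stage at which it differs from the run. The input rails form stage 0, and the output rails and bits $e_j^{bc}$ of gate $j$ form stage $j$.

If $j=0$, some input has both rails zero and none has both rails one, so $P_0\ge1$. If $j\ge1$, only the bit $e_j^{bc}$ for the correct input values can equal 1. If it is 0, then $P_j\ge1$. If it is 1, the correct output rail is 1. The assignment can then differ only by setting the other rail to 1 as well, and $P_j=1$.

The earlier terms vanish, and each later $P_i$ is at least $-8$. With $r=m-j$,

$$\ell\ge K\Big(10^r-8\cdot\frac{10^r-1}{9}\Big)\ge K.\qquad∎$$

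## C Proof of Theorem 2

We first build a constrained problem with two blocks of bits on which alternating minimization is slow. We then make range swaps imitate alternating minimization.

### C.1 Two rings of machines

Read $x\in\{0,1\}^k$ as an integer. Let $S(x)=x+1\bmod2^k$ and $\varphi(x)=2^k-1-x$. A circuit with $O(k)$ gates computes both. Its machine has $O(k)$ bits and constraints, and the coefficients in (3) have $O(k)$ bits. Write $\langle x\rangle\in\{0,1\}^{2k}$ for the rail pattern of $x\bmod 2^k$. It has exactly $k$ ones.

A *ring* consists of four such machines $M_j$, with indices modulo 4. Each has a *buffer* $o_j\in\{0,1\}^{2k}$, subject to the coordinatewise constraints

$$o_j\ge\text{successor rails of }M_j,\qquad o_j\ge\text{input rails of }M_{j+1}.$$

Each buffer bit that equals 1 costs $1/(2k)$.

Take two rings, with switches $d_j$ and $d'_j$, and require $d_j=1-d'_{j+2}$ for all $j$. The objective is the sum of all machine and buffer costs. Block 0 contains the machines and buffers of even index in both rings, and block 1 contains the rest.

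For $2\le t\le2^k-1$, let $Z_t$ be the following state of both rings:

- $M_{t-1}$ runs on $t-1$, and $M_t$ runs on $t$.
- The other two machines are off.
- $o_j=\langle j+1\rangle$ for $t-3\le j\le t$.

This state satisfies all constraints.

**Lemma 4** *For $2\le t\le2^k-2$, minimizing over block $(t+1)\bmod2$ in the state $Z_t$ has the unique solution $Z_{t+1}$.*

*Proof* The problem splits into two independent and identical parts. Each consists of $M_{t-1}$ from one ring, $M_{t+1}$ from the other, and their buffers. Exactly one of the two machines is off. The fixed block imposes these bounds:

- The input rails of $M_{t-1}$ are at most $\langle t-1\rangle$, and those of $M_{t+1}$ are at most $\langle t+1\rangle$.
- $o_{t-1}\ge\langle t\rangle$, since $M_t$ is running.
- There is no bound on $o_{t+1}$, since $M_{t+2}$ is off.

If $M_{t-1}$ runs on $t-1$, the least cost is $\varphi(t-1)+\frac12$. If $M_{t+1}$ runs on $t+1$, the least cost is $\varphi(t+1)+1=\varphi(t-1)-1$. It is attained only by $o_{t-1}=\langle t\rangle$ and $o_{t+1}=\langle t+2\rangle$. By Lemma 3, all other machine assignments cost at least $\varphi(t-1)+2$. The second option is thus the unique optimum, and it gives $Z_{t+1}$. ∎

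Applying the lemma to $Z_{t-1}$ also shows that block $t\bmod2$ is already optimal in $Z_t$ when $t\ge3$.

We store every bit of the second ring in complemented form. Each constraint then reads $x\le y$ or $x=y$ for two stored bits, and the objective is still linear.

### C.2 The MRF

Replace $A$ by a minimal subset that lies in no member of $\mathcal F$. Since $\mathcal F$ covers all pairs, $|A|\ge3$. By Appendix B.1 there are $\alpha,\beta,\gamma\in A$ with $\Delta_\beta<0$. Put

$$A_0=A\setminus\{\gamma\},\quad A_1=A\setminus\{\alpha\},\quad\tau^{(0)}=(\alpha,\beta),\quad\tau^{(1)}=(\gamma,\beta).$$

The types $\tau^{(0)}$ and $\tau^{(1)}$ are adjacent. By Lemma 1(a), some walk from $\tau^{(i)}$ uses all the labels of $A_i$ and no others.

Represent each bit of block $i$ by a path. The path begins with one vertex of type $\tau^{(i)}$ for each constraint involving the bit, and continues with vertices typed according to this walk. Require consecutive vertices of the path to store equal values. Attach each original constraint to the two vertices reserved for it. The resulting graph has $O(k)$ vertices and maximum degree three.

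Every edge joins adjacent types, with some interaction $J>0$. Penalize an inequality by $Jx(1-y)$ and an equality by $\frac J2|x-y|$. In both cases the coefficient of $xy$ is $-J$, so Lemma 2 gives the edge weight 1.

Place the objective on the first vertices of the paths. Scale it so that the absolute values of its coefficients sum to less than half of the smallest positive interaction. The data terms then have $O(k)$ bits, which proves part 1.

Call a labeling *valid* if it has no forbidden label and violates no constraint. Every valid labeling has lower energy than every invalid one. We start from $Z_3$, so all later labelings are valid.

Consider a range swap on $B\in\mathcal F$. Changing a bit of block $i$ changes every vertex of its path, which requires $A_i\subseteq B$. The set $B$ cannot contain both $A_0$ and $A_1$, because their union is $A$. If it contains neither, nothing changes. If it contains $A_i$, the move is exactly minimization over block $i$. By the minimality of $A$, each $A_i$ lies in some member of $\mathcal F$.

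By Lemma 4, for $3\le t\le2^k-2$ the labeling $Z_t$ is not an $\mathcal F$-local minimum, and every accepted move leads to $Z_{t+1}$. This proves part 2.

Finally, every labeling with energy at most that of $Z_3$ uses only labels of $A$. This includes the global minima, which proves part 3. ∎

## D Proof of Theorem 3

In the permuted submodular case, one cut gives a global minimum, which is also a local minimum. In every case the problem is in PLS, since a range swap on a submodular set is one minimum cut. The same holds for an $\alpha$-expansion with a metric prior (Boykov et al. 2001).

It remains to prove hardness. We use only two properties of a local minimum $f$:

- **(S1)** No change at one vertex lowers $E$.
- **(S2)** For any labels $\alpha,\beta$, no relabeling within $\{\alpha,\beta\}$ of vertices that currently have these labels lowers $E$.

Both hold for $\mathcal F$-local minima, since $\mathcal F$ covers all pairs. For $\alpha$-expansion, (S1) is immediate. For (S2), order $\alpha<\beta$ and let $f'$ be such a relabeling. The energy is submodular on these relabelings, so

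$$E(f\vee f')+E(f\wedge f')\le E(f)+E(f').$$

Both labelings on the left are expansions of $f$. Hence $E(f')\ge E(f)$.

### D.1 The reduction

Take an instance $\varphi$ of FLIP. Let $S(x)$ be a neighbor of $x$ with least value. A circuit of polynomial size computes $S$ and $\varphi$, and it suffices to find $x$ with $\varphi(x)\le\varphi(S(x))$.

By Lemma 1(b), $\Gamma$ has a walk $\tau=\rho_0,\rho_1,\dots,\rho_h=\bar\tau$. Here $h\ge2$, since $J(\tau,\bar\tau)<0$.

*Machines.* Take two machines $M$ and $M'$ for the circuit. The bits of $M$ have type $\tau$, and those of $M'$ have type $\bar\tau$. Their switches are the two literals of one vertex, so $d'=1-d$. The energy includes both costs (3). Let $W$ be 2 plus the sum of the absolute values of their coefficients. Each violated machine constraint costs $W$.

*Registers.* For each input wire $z$ of $M$, add a *cell* of bits $v_1,\dots,v_{h-1}$ with types $\rho_1,\dots,\rho_{h-1}$. Put $v_0=z^1$ and $v_h=1-z^0$. These literals have types $\rho_0$ and $\rho_h$. Add the penalty

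$$\sum_{j=0}^{h-1}(j+1)\,W\,v_j(1-v_{j+1}). \tag{6}$$

It vanishes exactly when $v_0\le v_1\le\dots\le v_h$. The cell *holds* $b$ if $v_1=\dots=v_{h-1}=b$. The $k$ cells form the register of $M$.

*Copying terms.* For the $i$-th cell, let $y$ be the wire of $M'$ that carries bit $i$ of the successor. The *target* of the cell is the literal $u_0=1-y^0$, which has type $\rho_0$. Add bits $u_1,\dots,u_{h-1}$ with types $\rho_1,\dots,\rho_{h-1}$, and the terms

$$\eta\sum_{j=1}^{h-1}\Big(3^{-j}|u_j-u_{j-1}|+3^{-h}|v_j-u_j|\Big). \tag{7}$$

Give $M'$ a register and copying terms in the same way, with all types reversed and with targets read from $M$. Choose $\eta>0$ so that all copying terms together are always less than 1.

All quadratic terms join literals of adjacent types. Lemma 2 therefore yields an energy (1) in polynomial time.

The new vertices $u_j$ and $v_j$ have degree at most three. To obtain this bound everywhere, replace each machine vertex by a path of copies of the same type, one for each incident edge. Treat the equalities along these paths as machine constraints.

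### D.2 Decoding a local minimum

Let $f$ satisfy (S1) and (S2). By (S1) it has no forbidden label. All machine vertices use the two labels of $\tau$, so by (S2) no joint change of the machine bits lowers $E$.

*Step 1: all constraints hold.* Set $d=1$, $d'=0$ and all other machine bits to 0. This satisfies the machine constraints and makes the first and last terms of every sum (6) vanish. The other terms of (6) do not change, and the remaining energy rises by less than $W$. Hence $f$ already satisfies these constraints.

Suppose next that $v_j>v_{j+1}$ for some $1\le j\le h-2$. Setting $v_j=0$ saves $(j+1)W$ and costs less than $jW+1$. This contradicts (S1).

*Step 2: in each cell, all $u_j$ equal the target.* If $u_j\ne u_{j-1}$, then flipping $u_j$ saves $\eta3^{-j}$. It costs at most $\eta(3^{-j-1}+3^{-h})<\eta3^{-j}$, which contradicts (S1).

*Step 3: each cell holds a bit, and it holds its target if both of its rails are zero.* If one rail is 1, the chain $v_0\le\dots\le v_h$ forces the cell to hold the corresponding bit.

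Otherwise $v_0=0$ and $v_h=1$. If the target is 1 and the cell contains a zero, flip its last zero. If the target is 0 and the cell contains a one, flip its first one. Either flip preserves the chain and, by Step 2, saves $\eta3^{-h}$. This again contradicts (S1).

*Step 4: one register solves FLIP.* Let the registers of $M$ and $M'$ hold $x$ and $x'$. By symmetry, assume that $d=1$, so $M'$ is off. By Step 1, rail $1-x_i$ of input $i$ of $M$ is zero for every $i$, so Lemma 3 applies.

With the registers fixed, two assignments of the machine bits satisfy all constraints:

- $M$ runs on $x$ and $M'$ is off, at machine cost $\varphi(x)$;
- $M'$ runs on $x'$ and $M$ is off, at machine cost $\varphi(x')$.

The copying terms total less than 1. Comparing $f$ with the first assignment and using Lemma 3, we see that $M$ runs on $x$ in $f$. Comparing it with the second gives $\varphi(x)<\varphi(x')+1$. The values are integers, so $\varphi(x)\le\varphi(x')$.

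Since $M'$ is off, all its rails are zero. By Step 3 its register holds its targets, which are the bits of $S(x)$. Thus $x'=S(x)$ and $\varphi(x)\le\varphi(S(x))$. The register of the running machine is therefore a solution of FLIP. ∎

## E Proof of Corollary 2

Let $f$ be the current labeling, and let $B$ be a set of the cycle with least label $\beta$. GREA minimizes a cut cost $\hat E$ over the labelings $f'$ with $f'_p\in B\cup\{f_p\}$, and accepts the minimizer if it lowers $E$. We use the following facts, which come from Properties 3–6 and Lemma 3 of Liu et al. (2017):

- The data terms of $\hat E$ are exact.
- Each edge term is at least the true term and at most a constant times $w_{pq}$.
- An edge term is exact if both new labels, or neither, lie in $B$.
- It is also exact if $f'_p=\beta$, $f'_q=f_q\notin B$ and $\theta(f_p,f_q)\le\theta(f_p,\beta)+\theta(\beta,f_q)$.

On the three least labels, $\theta$ is a Potts prior. Build the instance of Appendix D on these labels and forbid all others. Increase the cost of forbidden labels so that it also dominates the total possible overestimate.

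Suppose that GREA stops at $f$, and let $\hat f$ be the minimizer found for $B$. Every candidate $f'$ satisfies

$$\hat E(f')\ge\hat E(\hat f)\ge E(\hat f)\ge E(f). \tag{8}$$

Replacing one forbidden label by an allowed one is a candidate for one of the three sets, and it would violate (8). So $f$ has no forbidden label.

Each of the three sets contains just one of the three labels in use. By the facts above, $\hat E=E$ on every expansion of $f$ by that label. Inequality (8) now shows that $f$ is a local minimum of $\alpha$-expansion for the Potts instance, and Appendix D decodes a solution of FLIP from it. ∎
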